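# Optimal Keys for Worst-Case Distortion Security of Gaussian Systems under Volume-Preserving Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distortion-based security asks that an eavesdropper's estimate of a system's state remain poor. For a Gaussian state in $\mathbb R^n$, Agarwal, Karmoose, Diggavi, Fragouli and Tabuada guarantee $0.9998$ of the maximum distortion for every ciphertext, using $3n$ key bits and encoders that preserve volume. We determine how far such encoders can go.

Let $\kappa$ be the least mean noise energy that holds the state at mean-square distance $D$ from its mean at each of $T$ times. Every volume-preserving scheme with worst-case distortion $D$ needs more than $\frac\kappa2e^{1+\kappa/2}$ keys. Conversely, $(\frac\kappa2+3)e^{1+\kappa/2}$ keys suffice for a trajectory encoded as one block, provided that $D$ is at most a fraction $\rho<1$ of the maximum, $\kappa$ is large in terms of $\rho$, and $\ln T\le e^{\kappa/4}$. This determines the optimal key length to within one bit.

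For a single state of large effective rank, three bits per dimension become about $0.7212$ bit per unit of effective rank. For a stationary stable system with transfer function $G$, and any $D$ below the maximum, the optimal key rate is $D/(2\ln2\,\|G\|_\infty^2)$ bits per step. Long blocks approach this rate, while zero-delay schemes in general cannot.

## I. Introduction

A networked control system often needs only to keep an eavesdropper from locating its state accurately. Agarwal et al. [1], [2] showed that short keys can achieve this. Their strongest requirement is *worst-case distortion*: the conditional mean-square error of the eavesdropper, Eve, must be large at every time and for every ciphertext.

Their shifting+mirroring scheme meets this requirement with three key bits per coordinate of a Gaussian state. The guarantee extends to trajectories when all singular values of the system matrix are at least one. For stable dynamics, the distortion of their scheme decays to zero. Two questions remain. How many of the $3n$ bits are needed? Could a better scheme of the same kind protect a stable system with a fixed key?

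We answer both for encoders that preserve volume. This class contains the mirroring and shifting schemes of [1], and volume preservation is what justifies the posterior formulas used there. Our lower bound also holds for every deterministic cipher on uniformly quantized data, in the limit of fine quantization.

To see the obstacle, consider a hovering swarm of drones whose displacement is $\mathcal N(0,I_n)$. Suppose that the displacement happens to be nearly zero. Eve decrypts under every key and weighs each candidate by its likelihood. A decoy at the typical squared distance $n$ is only $e^{-n/2}$ times as likely as the true state. About $e^{n/2}$ decoys are therefore needed, which costs $n/(2\ln2)$ bits.

For a trajectory, the most plausible decoys are those that excite a resonance of the system, and this is how the $H_\infty$ norm enters. The main difficulty is achievability. All poorly hidden trajectories need decoys simultaneously, while each decoy can be used only once per key.

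Our contributions, for Gaussian states and volume-preserving encoders, are as follows.

- We prove a lower bound on the number of keys in terms of a semidefinite program with value $\kappa$. It holds for all dimensions, horizons and delays (Theorem III.1).
- We give an explicit zero-delay scheme that attains any fixed fraction below one of the maximum distortion with $n/(2\ln2)+O(\sqrt n)$ bits per step (Theorem IV.1).
- We match the lower bound on the *number of keys* to a factor $1+6/\kappa$, up to rounding. This uses block encoding and requires targets bounded away from the maximum, large $\kappa$, and $\ln T\le e^{\kappa/4}$ (Theorem IV.2).
- We deduce the optimal key length for a single state of large effective rank and for a stationary stable system over a long horizon. We also show that zero delay can cost an unbounded factor in key rate (Section V).

### A. Related Work

Shannon [3] founded the study of secrecy against unbounded adversaries, and Yamamoto [4] introduced distortion as its measure. Schieler and Cuff [5] showed that very short keys suffice for long blocks. Song, Cuff and Poor [6] treated Gaussian sources, Tsai et al. [7] treated single-shot schemes, and Kaspi and Merhav [8] studied zero-delay secure coding. These works do not require large distortion for every ciphertext. In control, [9]–[11] give schemes and conditions under which Eve's error diverges, in models different from the present one.

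The closest work is [1], [2]. For one scalar and one key bit, these papers bound the distortion by $0.4477$ by examining the ambiguity set that contains the origin. Our lower bound starts from that observation. We know of no earlier lower bound for this metric that grows with the dimension or the horizon, and of no published improvement on $3n$ bits.

The most likely plaintext also governs key length in entropic security [12]. Flattening a source with private randomness, which our model excludes, is the classical idea of homophonic substitution [13].

### B. Notation

We write $A'$ for the transpose, $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\succeq$ for the positive semidefinite order. We set $[M]=\{1,\dots,M\}$ and $X_1^t=(X_1,\dots,X_t)$. The *effective rank* of an $n\times n$ covariance matrix is $r(\Sigma)=\operatorname{tr}\Sigma/\|\Sigma\|\le n$.

## II. System Model

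### A. System Dynamics

Alice observes the states $X_1,\dots,X_T\in\mathbb R^n$ of
$$X_{t+1}=AX_t+BU_t+w_t.$$
Here $X_1\sim\mathcal N(\mu_1,\Sigma)$ and the noises $w_t\sim\mathcal N(0,W)$ are independent, with $\Sigma,W\succ0$. The inputs $U_t$ are deterministic and public. Linear feedback can be absorbed into $A$.

Put $\xi_1=\Sigma^{-1/2}(X_1-\mu_1)$ and $\xi_{t+1}=W^{-1/2}w_t$. Then $\xi=\xi_1^T\sim\mathcal N(0,I_N)$ with $N=nT$, and
$$X_t=\mu_t+H_t\xi$$
for known $\mu_t$ and $H_t$. Let $Q_t=H_t'H_t$.

### B. Encoding Model

Alice and the receiver, Bob, share a key $K$ that is uniform on $[M]$ and independent of $\xi$. A $k$-bit key has $M=2^k$.

**Definition II.1.** A *scheme* consists of public bijections $\alpha_1,\dots,\alpha_M$ of $\mathbb R^N$, defined up to null sets, that preserve Lebesgue measure. Alice sends $Z=\alpha_K(\xi)$.

The scheme has *block length* $\tau$ if, for each key and each multiple $t$ of $\tau$, the prefix $Z_1^t$ is the image of $\xi_1^t$ under such a bijection of $\mathbb R^{nt}$. *Zero delay* means $\tau=1$.

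An invertible affine change of coordinates preserves this class, so it does not matter whether we encode $\xi$ or $X_1^T$.

Given $Z=z$, Eve forms the list $x_i=\alpha_i^{-1}(z)$, $i\in[M]$. By volume preservation, her posterior gives the $i$th entry the weight
$$p_i=\frac{e^{-|x_i|^2/2}}{\sum_j e^{-|x_j|^2/2}}.\tag{1}$$

### C. Distortion Metric and Design Goal

Following [1], the worst-case distortion and its no-observation upper bound are
$$D_W=\operatorname*{ess\,inf}_z\ \min_t\ \operatorname{tr}\operatorname{Cov}(X_t\mid Z=z),\qquad D_W^{\max}=\min_t\operatorname{tr}Q_t.$$
We seek the least integer $k^*$ for which a $k^*$-bit scheme achieves $D_W\ge D$.

We work slightly more generally. Given any $N$, nonzero matrices $Q_1,\dots,Q_T\succeq0$ and targets $d_t>0$, a scheme *meets the targets* if almost surely
$$\operatorname{tr}\big(Q_t\operatorname{Cov}(\xi\mid Z)\big)\ge d_t\quad\text{for all }t.$$
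The requirement $D_W\ge D$ is the case $d_t=D$.

## III. A Lower Bound on the Key

**Definition III.1.** The *decoy energy* is
$$\kappa=\min\{\operatorname{tr}C:\ C\succeq0,\ \operatorname{tr}(Q_tC)\ge d_t\text{ for all }t\}.\tag{2}$$

Thus $\kappa$ is the least value of $\mathbb E|y|^2$ over random disturbances $y$ satisfying $\mathbb E\,y'Q_ty\ge d_t$ for all $t$.

**Theorem III.1.** *Every volume-preserving scheme that meets the targets has*
$$M\ \ge\ 1+\frac\kappa2\,e^{1+\kappa/2}.$$
*In particular, $\log_2M\ge\kappa/(2\ln2)$.*

*Proof.* For almost every $z$, the matrix $\sum_ip_ix_ix_i'$ dominates the posterior covariance and is therefore feasible in (2). Hence $\sum_ip_i|x_i|^2\ge\kappa$, which by (1) means
$$\sum_{i=1}^M(|x_i|^2-\kappa)\,e^{-|x_i|^2/2}\ge0.\tag{3}$$
The function $(u-\kappa)e^{-u/2}$ has maximum $2e^{-1-\kappa/2}$, attained at $u=\kappa+2$. So
$$2(M-1)e^{-1-\kappa/2}\ge(\kappa-|x_1|^2)e^{-|x_1|^2/2}.$$
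This holds for almost every $x_1\in\mathbb R^N$, and we let $x_1\to0$. The last claim follows from $1+xe^{x}\ge e^x$. ∎

**Remark (quantized data).** Round the trajectory to a uniform grid through its mean, and apply the targets to the rounded value. Let each key give an arbitrary injection from the grid into any alphabet.

In the coordinates $\xi$, suppose that the cells have radius $r$. The probability of the grid point $y$ is at most $e^{-|y|^2/2+r|y|}$ times that of $0$. Applying the argument above to a ciphertext of $0$ gives
$$(M-1)\sup_{x\ge\sqrt\kappa}\,(x^2-\kappa)e^{-x^2/2+rx}\ge\kappa.$$
As $r\to0$, this becomes Theorem III.1. If Alice also uses $b$ private random bits, the same bound holds with $M2^b$ in place of $M$.

**Remark (scope).** Encoders that stretch volume on exact real numbers are outside the model, and our lower bounds do not apply to them. For example, let $\Phi$ be the standard normal distribution function. The one-bit encoder $\Phi(X)+K/2\bmod1$ gives $D_W=\Phi^{-1}(3/4)^2\approx0.4549$. The one-bit bound $0.4477$ of [1] therefore also depends on volume preservation.

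## IV. Approaching the Lower Bound

### A. Building Step: Radial Shifting and Mirroring

The scheme of [1] shifts each coordinate within a window. We shift only the radius, measured by the volume it encloses.

Let $\xi\sim\mathcal N(0,I_n)$ and $0<\epsilon<1$. Set
$$\ell=\ln(12/\epsilon^2),\qquad\theta^2=n+2\sqrt{n\ell}+2\ell,\qquad M_1=\lceil6e^{\theta^2/2}/\epsilon\rceil.$$
The key has three independent parts. Decoding applies the following steps, and encoding inverts them.

1. *Radial shifting.* If $|z|<\theta$, keep the direction of $z$ and replace $v=(|z|/\theta)^n$ by $v+j/M_1\bmod1$, where $j\in[M_1]$. Otherwise do nothing.
2. *Permuting.* Apply one of the $n$ cyclic shifts of the coordinates.
3. *Mirroring.* Multiply the coordinates by the first $n$ entries of a row of $\mathsf H$ or $-\mathsf H$. Here $\mathsf H$ is the Sylvester–Hadamard matrix whose order lies in $[n,2n)$.

Each step preserves volume.

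**Theorem IV.1.** *This scheme, with its key rounded to a whole number of bits, achieves $\operatorname{Cov}(\xi\mid Z)\succeq(1-\epsilon)^2I_n$ almost surely, using*
$$k\le\frac n{2\ln2}+O\big(\sqrt{n\ell}+\ell\big)$$
*bits. The implied constant is absolute.*

*Proof.* Steps 2 and 3 do not change the weights (1). Step 3 makes the posterior mean zero and the covariance diagonal, and step 2 equalizes the diagonal. Hence
$$\operatorname{Cov}(\xi\mid Z)=n^{-1}\,\mathbb E[|\xi|^2\mid Z]\,I_n.$$
We show that $\mathbb E[|\xi|^2\mid Z]\ge(1-\epsilon)n$. This is immediate when $|Z|\ge\theta$.

When $|Z|<\theta$, we need the function
$$\psi(v)=\big(\theta^2v^{2/n}-(1-\epsilon)n\big)\exp(-\theta^2v^{2/n}/2)$$
to have nonnegative average over $M_1$ points equally spaced modulo one. Its total variation on $[0,1]$ is at most $n+4/e\le3n$. The average is therefore at least $\int_0^1\psi-3n/M_1$.

The chi-square bound of [14, Lemma 1] states that $\Pr(|\xi|^2\ge n+2\sqrt{n\ell}+2\ell)\le e^{-\ell}$. Since $\mathbb E|\xi|^4\le3n^2$, Cauchy–Schwarz gives
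$$\mathbb E\big[(|\xi|^2-(1-\epsilon)n)\mathbf 1_{|\xi|<\theta}\big]\ge\epsilon n-\sqrt3\,ne^{-\ell/2}=\epsilon n/2.$$
The volume of the ball of radius $\theta$, divided by $(2\pi)^{n/2}$, is at most $(e\theta^2/n)^{n/2}\le e^{\theta^2/2}$. Thus
$$\int_0^1\psi\ \ge\ \frac{\epsilon n}2e^{-\theta^2/2}\ \ge\ \frac{3n}{M_1},$$
as required.

The scheme has $M\le4n^2M_1$ keys. Take the least $k$ with $2^k\ge M/\epsilon$, and reduce a $k$-bit key modulo $M$. Each posterior weight is then at least $1-\epsilon$ times its former value. By the law of total variance, the covariance loses at most this factor. ∎

Encoding every $\xi_t$ in this way with a fresh key gives a zero-delay scheme with $D_W\ge(1-\epsilon)^2D_W^{\max}$, for every $A$.

**Complexity:** $O(n)$ operations on real numbers per time step.

### B. The General Case

A key chosen dimension by dimension can be much longer than Theorem III.1 demands. Our main theorem closes this gap, with no dependence on $N$.

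**Theorem IV.2 (Proof in Appendix A).** *For every $\rho\in(0,1)$ there is a constant $\kappa_0(\rho)$ with the following property. Suppose that*
$$d_t\le\rho\operatorname{tr}Q_t\ \text{ for all }t,\qquad\kappa\ge\kappa_0(\rho),\qquad\ln T\le e^{\kappa/4}.$$
*Then, for every integer*
$$M\ge\Big(\frac\kappa2+3\Big)e^{1+\kappa/2},$$
*there is a volume-preserving scheme with $M$ keys that encodes $\xi$ as one block and meets the targets.*

Under these hypotheses, Theorems III.1 and IV.2 give
$$k^*\in\{\lceil k_0(\kappa)\rceil,\ \lceil k_0(\kappa)\rceil+1\},\qquad k_0(\kappa)=\frac{\kappa}{2\ln2}+\log_2\kappa+\log_2\frac e2.\tag{4}$$

The construction hides each point of small norm among decoys whose squared norm is larger by at most about $\kappa+2$. Near the origin, the decoys point along an optimizer of (2). Farther out, they become isotropic. The central estimate shows that all these decoys together use only a small fraction of the volume available at any location.

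**Remark.** Our $\kappa_0(\rho)$ is large when $\rho$ is near one, and the construction is not computationally efficient. Its purpose is to identify the limit.

## V. Implications for Linear Systems

### A. A Single State and Expanding Dynamics

**Corollary V.1.** *Suppose that $T=1$, or that all singular values of $A$ are at least one. Then $D_W^{\max}=\operatorname{tr}\Sigma$. Let $D=\rho\operatorname{tr}\Sigma$ with $0<\rho<1$ and $\rho\,r(\Sigma)\ge\kappa_0(\rho)$. For every $T$, the optimal volume-preserving scheme has*
$$k^*=\frac{\rho\,r(\Sigma)}{2\ln2}+\log_2\big(\rho\,r(\Sigma)\big)+O(1),$$
*where the last term lies in $[0,3]$. The upper bound is attained with zero delay.*

*Proof.* The constraint at $t=1$ alone gives $\kappa\ge D/\|\Sigma\|=\rho\,r(\Sigma)$, with equality when $T=1$. Theorem III.1 gives the lower bound.

For the upper bound, encode $\xi_1$ by Theorem IV.2 and, as in [1], send the later innovations unencrypted. Then
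$$\operatorname{Cov}(X_t\mid Z)=A^{t-1}\operatorname{Cov}(X_1\mid Z_1)(A^{t-1})'.$$
Since $A'A\succeq I$, the trace does not decrease with $t$. The prior trace does not decrease either, which gives $D_W^{\max}=\operatorname{tr}\Sigma$. ∎

At the level $\rho=0.9998$ of [1], the leading term is about $0.7212\,r(\Sigma)$, compared with $3n$.

### B. Stable Dynamics

Suppose now that $A$ has spectral radius less than one and that the process is stationary, so that $\Sigma=A\Sigma A'+W$. Let
$$G(z)=(zI-A)^{-1}W^{1/2},\qquad\|G\|_\infty=\max_\omega\|G(e^{i\omega})\|.$$
Here $D_W^{\max}=\operatorname{tr}\Sigma=\|G\|_2^2$, the squared $H_2$ norm.

**Theorem V.2 (Proof in Appendix B).** *Fix such a system and $0<D<\|G\|_2^2$, and put*
$$R(D)=\frac{D}{2\ln2\,\|G\|_\infty^2}.$$
*The following hold for volume-preserving schemes.*

1. *For every $T$, a $k$-bit scheme with $D_W\ge D$ has $k\ge TR(D)$, whatever its delay.*
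2. *With unrestricted delay, $k^*=TR(D)+\log_2T+O(1)$ as $T\to\infty$.*
3. *For all large $\tau$ and every multiple $T$ of $\tau$, some scheme of block length $\tau$ achieves $D_W\ge D$ with $k/T\le R(D)+O(\tau^{-1}\log\tau)$.*

*The implied constants depend only on the system and $D$.*

The $H_2$ norm thus determines how much distortion is available, and the $H_\infty$ norm determines its cost in key. In particular, every volume-preserving scheme with a fixed key length has $D_W=O(1/T)$ on a stationary stable system.

**Case study.** Take $A=\operatorname{diag}(0.8,0.9)$ and $W=I$. Then $\|G\|_2^2\approx8.04$ and $\|G\|_\infty^2=100$. With the $3n=6$ bits of [1], Theorem III.1 and (10) below give $D_W\le462/T$ for every scheme. The optimal rate for maintaining $D_W\ge8$ is about $0.058$ bit per step. Applying the scheme of [1] to each innovation with a fresh key would use six bits per step.

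### C. The Role of Delay

The blocks in Theorem V.2 cannot be dispensed with, even at the cost of a universal constant factor.

**Proposition V.3 (Proof in Appendix C).** *Consider the stationary system with $A=\operatorname{diag}(0,a)$ and $W=\operatorname{diag}(1,(1-a^2)/100)$, where $0<a<1$. Every zero-delay volume-preserving scheme with $D_W\ge1/2$ has $k\ge c_0T$, for an absolute constant $c_0>0$. In contrast, $R(1/2)\to0$ as $a\to1$.*

## VI. Conclusion

For Gaussian systems and volume-preserving encoders, the key needed for worst-case distortion is governed by the least energy of a convincing decoy. Under the hypotheses of Theorem IV.2, this quantity determines the optimal key length to within one bit. It reduces to the effective rank for one state and to the $H_\infty$ norm for a stationary stable system. For such a system the zero-delay key length is also $\Theta(T)$, by Theorems IV.1 and V.2, but its exact rate remains open.

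## VII. Appendices

### A. Proof of Theorem IV.2

Throughout, $\kappa$ is sufficiently large in terms of $\rho$ alone. Let $P_t=Q_t/d_t$, so that $\operatorname{tr}P_t\ge1/\rho$. The matrix $\rho I$ is feasible in (2), so $\kappa\le\rho N$. In particular, $N$ is large. Put
$$L=\kappa+2,\quad\Theta=\frac{\rho NL}{\kappa},\quad c=\frac{1-\rho}2,\quad a=\frac2{\kappa+4},\quad\delta=\frac1\kappa,\quad\epsilon=\frac1{\kappa^2}.$$
Note that $L\le\Theta$.

A *list* is a tuple $\mathbf x=(x_1,\dots,x_M)$ of points of $\mathbb R^N$. With the weights (1), its normalized distortions are
$$V_t(\mathbf x)=\min_{b\in\mathbb R^N}\sum_ip_i(x_i-b)'P_t(x_i-b).$$
The *load* of a measure on lists is the sum of its $M$ marginals.

#### Step 1: From lists to encoders

**Lemma A.1.** *Suppose that a measure on lists has load equal to Lebesgue measure, and that almost every list has $\min_tV_t\ge\lambda$ for a constant $\lambda>1$. Then some scheme with $M$ keys meets the targets.*

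*Proof.* Sum the measure over the $M$ cyclic shifts of the list positions. This gives a measure $\Lambda$ whose marginals are all Lebesgue measure.

Choose $\eta\in(0,1)$ with $e^{-\eta}(\sqrt\lambda-\eta)^2\ge1$. Partition $\mathbb R^N$ into countably many cubes so that, in each cube, $|x|^2$ varies by at most $\eta$ and the diameter in every seminorm $(x'P_tx)^{1/2}$ is at most $\eta$.

Move the entries of a list within their cubes. With the weights held fixed, $\sqrt{V_t}$ changes by at most $\eta$. The new weights are at least $e^{-\eta}$ times the old ones. So a list with $\min_tV_t\ge\lambda$ still has $\min_tV_t\ge1$ after the move.

For a tuple of cubes $\mathbf q=(q_1,\dots,q_M)$, let $\Lambda_{\mathbf q}=\Lambda(q_1\times\dots\times q_M)$, and discard tuples of mass zero. For every position $i$ and cube $q$,
$$\sum_{\mathbf q:\,q_i=q}\Lambda_{\mathbf q}=\operatorname{vol}(q).$$
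We may therefore cut $q$ into slabs $S_{\mathbf q,i}$ of volumes $\Lambda_{\mathbf q}$. For each $i$, these slabs partition $\mathbb R^N$ up to a null set.

Let $\alpha_i$ map $S_{\mathbf q,i}$ affinely onto $S_{\mathbf q,1}$. This is a volume-preserving bijection. The list of a ciphertext in $S_{\mathbf q,1}$ lies in $q_1\times\dots\times q_M$, so it has $\min_tV_t\ge1$. ∎

#### Step 2: Decoys on a sphere

**Lemma A.2.** *For every $s>L$ there is a law $\nu_s$ on the sphere $|y|^2=s$, invariant under $y\mapsto-y$, such that for all $t$*
$$\mathbb E\,y'P_ty\ge L/\kappa,\qquad\mathbb E(y'P_ty)^2\le432\,(\mathbb E\,y'P_ty)^2.\tag{5}$$
*Its density relative to the uniform law is at most $\Psi(s)$. Here $\Psi(s)=1$ for $s\ge\Theta$, and for $L<s<\Theta$,*
$$\Psi(s)=22\sqrt{2+\frac{LN}{s-L}}\ \left(\frac{s\,(1-L/\Theta)}{s-L}\right)^{N/2-1}.$$

*Proof.* We use the following standard fact. If $P\succeq0$, and $x$ is either a vector of independent uniform signs or uniform on a sphere centered at the origin, then
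$$\mathbb E(x'Px)^2\le3(\mathbb E\,x'Px)^2.\tag{6}$$
For signs, the left side is $(\operatorname{tr}P)^2+2\sum_{i\ne j}P_{ij}^2$. On the unit sphere of $\mathbb R^d$, it is $((\operatorname{tr}P)^2+2\operatorname{tr}P^2)/(d(d+2))$. Both expressions give (6).

For $s\ge\Theta$, take the uniform law. Then $\mathbb E\,y'P_ty=(s/N)\operatorname{tr}P_t\ge L/\kappa$, and (6) gives the rest of (5).

Now let $L<s<\Theta$. Take an optimizer $C$ of (2), with eigenvalues $\lambda_j$ and orthonormal eigenvectors $e_j$. With independent uniform signs $\sigma_j$, define
$$v=\kappa^{-1/2}\sum_j\sigma_j\sqrt{\lambda_j}\,e_j.$$
Then $|v|=1$ and $\mathbb E\,vv'=C/\kappa$. Put
$$b=\frac{s-L}{\Theta-L},\qquad\beta=\frac{b\Theta}N,\qquad\gamma=(1-b)L.$$
These satisfy $N\beta+\gamma=s$ and $\beta/\rho+\gamma/\kappa=L/\kappa$.

Independently of $v$, draw $\zeta$ uniformly from $[\sqrt{\gamma+\beta},\sqrt{\gamma+2\beta}]$. Then draw $y_\perp$ uniformly from the sphere of squared radius $s-\zeta^2$ in $v^\perp$. Let $\nu_s$ be the law of $y=\zeta v+y_\perp$. It is symmetric.

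*First moment.* Given $v$ and $\zeta$, the second moment matrix of $y$ is $\beta_\zeta I+\gamma_\zeta vv'$, where
$$\beta_\zeta=\frac{s-\zeta^2}{N-1}\in[\beta/2,\beta],\qquad\gamma_\zeta=\gamma+N(\beta-\beta_\zeta).$$
Write $P=P_t$ and $p=\mathbb E\,v'Pv$, so that $1/\kappa\le p\le\operatorname{tr}P$. Then
$$\mathbb E[y'Py\mid\zeta]\ \ge\ \frac{\beta_\zeta}\rho+\frac{\gamma_\zeta}\kappa\ =\ \frac L\kappa+(\beta-\beta_\zeta)\Big(\frac N\kappa-\frac1\rho\Big)\ \ge\ \frac L\kappa.$$

*Second moment.* Let $\mu=\beta\operatorname{tr}P+\gamma p$. The same formula for the second moment matrix gives $\mathbb E\,y'Py\ge\mu/2$. Also,
$$y'Py\le2\zeta^2v'Pv+2y_\perp'Py_\perp.$$
By (6), the $L^2$ norm of the right side is at most
$$2\sqrt3(\gamma+2\beta)p+2\sqrt3\,\beta\operatorname{tr}P\le6\sqrt3\,\mu.$$
This proves (5).

*Density.* Fix $v$. Under the uniform law on the sphere, the coordinate $\zeta=v'y$ has density
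$$\frac{\Gamma(N/2)}{\sqrt{\pi s}\,\Gamma((N-1)/2)}\Big(1-\frac{\zeta^2}s\Big)^{(N-3)/2}.$$
Log-convexity of $\Gamma$ gives $\Gamma(N/2)/\Gamma((N-1)/2)\ge\sqrt{(N-2)/2}$. So the prefactor is at least $\frac14\sqrt{N/s}$.

Our interval for $\zeta$ has length at least $\beta/(2\sqrt{\gamma+2\beta})$, and on it $s-\zeta^2\ge(N-2)\beta$. Given $\zeta$, both laws are uniform in the remaining directions. The ratio of densities is therefore at most
$$\frac{8\sqrt{\gamma+2\beta}}\beta\sqrt{\frac sN}\Big(\frac s{(N-2)\beta}\Big)^{(N-3)/2}\le8e\sqrt{2+\frac\gamma\beta}\,\Big(\frac s{N\beta}\Big)^{N/2-1}.$$
Since $N\beta=(s-L)/(1-L/\Theta)$ and $\gamma\le L$, this is at most $\Psi(s)$. Averaging over $v$ preserves the bound. ∎

#### Step 3: Balanced blocks

Let $h\ge M/4$, and draw $y_1,\dots,y_h$ independently from $\nu_s$. Consider the event
$$\frac1h\sum_{j=1}^hy_j'P_ty_j\ge(1-\epsilon)\frac L\kappa\quad\text{for all }t.\tag{7}$$

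We use the lower-tail argument of [15]. If $Y\ge0$ has mean $\mu$ and $\mathbb EY^2\le432\mu^2$, then $\mathbb Ee^{-\lambda Y}\le\exp(-\lambda\mu+216\lambda^2\mu^2)$ for $\lambda\ge0$. Take $\lambda=\epsilon/(432\mu)$. By Markov's inequality and a union bound over $t$, the event (7) fails with probability at most
$$Te^{-h\epsilon^2/864}\le\exp\Big(e^{\kappa/4}-\frac{e^{\kappa/2}}{3456\,\kappa^4}\Big)\le\epsilon.$$

Condition on (7), and call $(y_1,-y_1,\dots,y_h,-y_h)$ a *balanced block*. The law of each of its entries is at most $\nu_s/(1-\epsilon)$.

Suppose that a list contains a balanced block whose total posterior weight is at least $(1-a)(1-\epsilon)$. The block has equal weights and mean zero, so
$$V_t\ \ge\ (1-a)(1-\epsilon)^2\frac L\kappa\ =\ (1-\kappa^{-2})^2\Big(1+\frac4{\kappa(\kappa+4)}\Big)\ >\ 1.\tag{8}$$
By Lemma A.1, it remains to construct a measure on such lists whose load is Lebesgue measure.

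#### Step 4: Lists for points of small norm

Let $\mathcal B=\{x:|x|^2<\Theta\}$. For $x\in\mathcal B$, put $u=|x|^2$ and
$$s=\varphi(u)=\min\{u+L+\delta,\ \Theta+c(u+L+\delta-\Theta)\},\qquad\Delta=s-u.$$
The function $\varphi$ is increasing, with slope $1$ where $s<\Theta$ and slope $c$ where $s>\Theta$. We have $s>L$ and $cL\le\Delta\le L+\delta$.

Define
$$m=m(u)=\lfloor aMe^{-\Delta/2}\rfloor.$$
Then $m\ge1$, because $aM\ge\frac{\kappa+6}{\kappa+4}e^{L/2}\ge e^{(L+\delta)/2}$.

Let $\Pi_x$ be the law of the list consisting of

- $m$ copies of $x$;
- a balanced block on the sphere $|y|^2=s$, with $h=\lfloor(M-m)/2\rfloor\ge M/4$;
- one extra copy of $y_1$, if $M-m$ is odd.

Each copy of $x$ weighs $e^{\Delta/2}$ times as much as a decoy, and $m\le me^{\Delta/2}\le aM$. The block therefore has posterior weight at least
$$\frac{M-m-1}{aM+M-m}\ \ge\ 1-a-\frac1M\ \ge\ (1-a)(1-\epsilon).$$
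So these lists satisfy (8).

#### Step 5: The decoys use little volume

For a bounded function $g$ on $\mathcal B$, consider the measure
$$\int_{\mathcal B}\frac{g(x)}{m(|x|^2)}\,\Pi_x\,dx.$$
The copies of $x$ contribute density $g$ to its load. Write $Fg$ for the density contributed by the decoys. The operator $F$ is linear and positive. We claim that
$$\|Fg\|_\infty\le\epsilon\|g\|_\infty.\tag{9}$$

In polar coordinates, $dx=\omega_Nu^{N/2-1}\,du\,d\sigma$, where $\sigma$ is the uniform law on directions and $\omega_N$ is a constant. Each decoy has density at most $2\Psi(s)$ relative to $\sigma$. Moreover, $M/m\le(\kappa+4)e^{\Delta/2}$, and the slope of $\varphi$ is at least $c$. Changing variables from $u$ to $s$ shows that, at a point with $|y|^2=s=\varphi(u)$,
$$|Fg(y)|\le\frac{2(\kappa+4)}c\,J(u)\,\|g\|_\infty,\qquad J(u)=e^{\Delta/2}\,\Psi(s)\Big(\frac us\Big)^{N/2-1}.$$
At all other points $Fg=0$. We bound $J$ in two cases.

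*Case $s<\Theta$.* Here $\Delta=L+\delta$ and $s-L=u+\delta$. Put $w=\delta N/(u+\delta)$. Since $L/\Theta=\kappa/(\rho N)$,
$$J(u)=22\,e^{\Delta/2}\sqrt{2+Lw/\delta}\ \Big(\frac u{u+\delta}\Big)^{N/2-1}\Big(1-\frac\kappa{\rho N}\Big)^{N/2-1}.$$
The four factors after $22$ are at most, in order,
$$e^{\kappa/2+2},\qquad\sqrt{2L/\delta}\;e^{w/4},\qquad e^{-w/4},\qquad e^{1-\kappa/(2\rho)}.$$
For the second we used $2+w\le2e^{w/2}$. Hence $J(u)\le22e^3\sqrt{2L\kappa}\,e^{-c\kappa}$.

*Case $s\ge\Theta$.* Here $\Psi(s)=1$. Using $L\le\Theta$, $(1+c)\rho\le1-c$ and $N\ge\kappa$, we obtain
$$s\le(1+c)\Theta+1\le(1-c)(1+2/\kappa)N+1\le(1-c/2)(N-2).$$
Since $u/s=1-\Delta/s$,
$$J(u)\le\exp\Big(\frac\Delta2-\frac{\Delta(N-2)}{2s}\Big)\le e^{-c\Delta/4}\le e^{-c^2\kappa/4}.$$

In both cases $J$ is exponentially small in $\kappa$, uniformly in $u$ and $N$. This proves (9).

The map $g\mapsto1-(Fg)|_{\mathcal B}$ is therefore a contraction of $\{0\le g\le1\}\subset L^\infty(\mathcal B)$ into itself. Let $g$ be its fixed point. The resulting load has density exactly $1$ on $\mathcal B$, and density $Fg\le\epsilon$ outside $\mathcal B$.

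#### Step 6: Filling the remaining volume

Outside $\mathcal B$, the missing density is $\chi=1-Fg\in[1-\epsilon,1]$. For $s>\Theta$, let $\bar\chi(s)$ be its average on the sphere $|y|^2=s$.

On this sphere, draw a balanced block with $h=\lfloor(1-2\epsilon)M/2\rfloor$. The sum of its $2h$ marginals has a density $q$ relative to $\sigma$, and
$$q\le\frac{2h}{1-\epsilon}\le(1-\epsilon)M\le\frac{M\chi}{\bar\chi(s)}.$$
Fill the other $M-2h$ positions with independent points on the same sphere, drawn from the probability density
$$\frac{M\chi/\bar\chi(s)-q}{M-2h}.$$

All entries have the same norm. The block thus has posterior weight $2h/M\ge1-2\epsilon-2/M\ge1-a$, and (8) applies.

This random list has load $(M\chi/\bar\chi(s))\,d\sigma$. Integrating its law against $M^{-1}\bar\chi(s)\,\omega_Ns^{N/2-1}ds$ over $s>\Theta$ gives load $\chi\,dy$ outside $\mathcal B$.

Adding the measure from Step 5 makes the total load Lebesgue measure. Lemma A.1 completes the proof. ∎

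### B. Proof of Theorem V.2

**The decoy energy.** We first show that
$$\frac{TD}{\|G\|_\infty^2}\ \le\ \kappa\ \le\ \frac{TD}{\|G\|_\infty^2}+D\|W^{-1}\|.\tag{10}$$

Let $H$ stack the matrices $H_t$. Then $\sum_tQ_t=H'H$ has the same norm as $HH'=\operatorname{Cov}(X_1^T)$. The latter is block Toeplitz with symbol $GG^*$, so its norm is at most $\|G\|_\infty^2$. Summing the constraints in (2) gives the left inequality.

For the right inequality, choose a frequency $\omega$ and a complex unit vector $p$ such that $q=G(e^{i\omega})p$ has norm $\|G\|_\infty$. With a uniform random phase $\phi$, set
$$x_t=\frac{\sqrt{2D}}{\|G\|_\infty}\operatorname{Re}\big(qe^{i(\omega t+\phi)}\big),\qquad y_{t+1}=\frac{\sqrt{2D}}{\|G\|_\infty}\operatorname{Re}\big(pe^{i(\omega t+\phi)}\big),\qquad y_1=\Sigma^{-1/2}x_1.$$
Then $x_{t+1}=Ax_t+W^{1/2}y_{t+1}$, so $x_t=H_ty$. We have $\mathbb E|x_t|^2=D$ and $\mathbb E|y_{t+1}|^2=D/\|G\|_\infty^2$. Since $\Sigma\succeq W$, we also have $\mathbb E|y_1|^2\le D\|W^{-1}\|$. The matrix $C=\mathbb E\,yy'$ is feasible and proves (10).

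**Parts 1 and 2.** Part 1 follows from (10) and Theorem III.1. For large $T$, Theorem IV.2 applies with $\rho=D/\|G\|_2^2$. Part 2 then follows from (4) and (10).

**Part 3.** Divide $\xi$ into blocks of $\tau$ time steps. For a given block, let $\widetilde Q_t$ be the quadratic form giving the squared norm of its contribution to $X_t$. Put
$$D_\tau=(1+1/\tau)D,\qquad\rho_\tau=D_\tau/\|G\|_2^2.$$
For large $\tau$, the ratio $\rho_\tau$ is at most a fixed $\rho<1$. Impose the targets $\rho_\tau\operatorname{tr}\widetilde Q_t$ at the times in this block and the next, omitting zero forms. There are at most $2\tau$ targets. Let $\tilde\kappa$ be their decoy energy.

The targets within the block are at most $D_\tau$. They are met by the sinusoid above with $D_\tau$ in place of $D$. The first innovation of the block starts the sinusoid, at an energy cost of at most $D_\tau\|W^{-1}\|$.

Each later form factors through the linear map giving the block's contribution at its last time. Let $C_0$ be the orthogonal projection onto the row space of that map. Then $\operatorname{tr}C_0\le n$, and $\operatorname{tr}(\widetilde Q_tC_0)=\operatorname{tr}\widetilde Q_t$ for these later forms. Adding $C_0$ to the second moment matrix of the sinusoidal disturbance gives
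$$\tilde\kappa\le\tau D/\|G\|_\infty^2+O(1).$$

Within the block, $\operatorname{tr}\widetilde Q_t\ge\operatorname{tr}W$. Each $\widetilde Q_t$ is a principal submatrix of $Q_t$, so $\|\sum_t\widetilde Q_t\|\le\|G\|_\infty^2$. Hence $\tilde\kappa\ge\tau\rho_\tau\operatorname{tr}W/\|G\|_\infty^2$. Theorem IV.2 therefore applies for large $\tau$, and uses at most $\tau R(D)+\log_2\tau+O(1)$ bits per block.

Use independent keys for the blocks. The blocks remain independent given $Z$, so their contributions to $\operatorname{Cov}(X_t\mid Z)$ add.

The prior variance at time $t$ due to blocks older than the previous one is either zero or $\operatorname{tr}(A^j\Sigma(A^j)')$ for some $j>\tau$. This is exponentially small in $\tau$. The current and previous blocks thus give distortion at least $D_\tau(1-o(1/\tau))$, which is at least $D$ for large $\tau$. ∎

### C. Proof of Proposition V.3

We have $\Sigma=\operatorname{diag}(1,1/100)$ and $\|G\|_\infty^2\ge(1+a)/(100(1-a))$. So $R(1/2)\to0$ as $a\to1$.

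Take a zero-delay scheme with $D_W\ge1/2$, and put $\eta=(k\ln2)/T$. By the chain rule, some $t$ satisfies $I(K;Z_t\mid Z_1^{t-1})\le\eta$, in nats.

Let $f$ be the standard Gaussian density on $\mathbb R^2$. Let $p_t$ be the conditional density of $Z_t$ given $Z_1^{t-1}$, evaluated at the observed values. Since every prefix map preserves volume, this mutual information equals $\mathbb EY$, where $Y=\ln(f(\xi_t)/p_t)$.

The expected negative part of a log-likelihood ratio is at most the total variation distance, because $\ln x\le x-1$. Pinsker's inequality therefore gives
$$\mathbb E|Y|\le\iota:=\eta+\sqrt{2\eta}.$$

Eve can compute $S=-2\ln(2\pi p_t)$, and $\mathbb E\big|S-|\xi_t|^2\big|\le2\iota$. By Markov's inequality, the event $\Omega=\{S\le1/4\}$ satisfies
$$\Pr(\Omega)\ge\Pr(|\xi_t|^2\le1/8)-16\iota\ge0.06-16\iota.$$

The first coordinate of $X_t-\mu_t$ is a coordinate of $\xi_t$, and the second has variance $1/100$. Since $\Omega$ is determined by $Z$,
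$$\tfrac12\Pr(\Omega)\ \le\ \mathbb E\big[|X_t-\mu_t|^2\mathbf 1_\Omega\big]\ \le\ \tfrac14\Pr(\Omega)+2\iota+\tfrac1{100}.$$
The last two displays give $\iota\ge1/1200$. Hence $k/T$ is bounded below by a positive absolute constant. ∎
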